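# No-Regret Learning from Fixed Points Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to minimize $\Phi$-regret combines two subroutines. One finds fixed points of transformations, and the other minimizes external regret over the whole set $\Phi$. We show that the second can be dropped, and thereby characterize the sets $\Phi$ for which no $\Phi$-regret is achievable. For any action set and any bounded convex set of losses, $\Phi$ is learnable if and only if approximate fixed points of mixtures from $\Phi$ can be found from a bounded number of counterexamples. The number of rounds needed lies between this *fixed-point dimension* and an exponential in it, and the exponential is unavoidable. For finite games, the dimension of a few independent copies determines the number of rounds up to a factor $O(1/\epsilon)$.

We also convert any noise-tolerant fixed-point solver into a no-$\Phi$-regret algorithm whose rate does not depend on the size of $\Phi$. As examples, we obtain deterministic algorithms that compete with all nonexpansive or all monotone transformations, and a polynomial rate for an exponential-dimensional set of deviations in extensive-form games of bounded depth. Finite-element regret on the cube, in contrast, needs exponentially many rounds.

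## 1. Introduction

An agent in a repeated game can judge its play by asking whether some rule for modifying its actions would have served it better. A set $\Phi$ of such rules defines $\Phi$-regret, and agents with no $\Phi$-regret approach a corresponding set of equilibria (Greenwald & Jafari, 2003; Stoltz & Lugosi, 2007). Larger sets give stronger guarantees. So, the basic question is which sets $\Phi$ an agent can compete with, and how long it takes.

Gordon, Greenwald, and Marks (2008) gave a general sufficient condition. Their algorithm runs an external-regret minimizer whose feasible region is $\Phi$, and plays a fixed point of each transformation that it proposes. Hazan and Kale (2007) found the same algorithm for finite $\Phi$, and showed that the ability to find fixed points is necessary.

Later general methods relax the fixed-point step or the description of $\Phi$. They still need $\Phi$ to have low dimension (Daskalakis et al., 2025; Zhang et al., 2024; 2025), low sequential complexity (Rakhlin et al., 2011), or an online learner for an associated function class (Farina & Perdomo, 2026).

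Requirements of this kind cannot be the whole story. Dagan et al. (2024) and Peng and Rubinstein (2024) showed that a randomized agent can compete with *all* transformations whenever it can compete with the constant ones, although external regret over all transformations is hopeless. Gradient descent also competes with some large nonlinear families (Soleymani et al., 2026). These results use arguments tailored to their transformation sets. To our knowledge, no condition has been known that is both necessary and sufficient.

In this work we give one. Hide a mixture of transformations from $\Phi$. A searcher proposes actions, and whenever its proposal is not an $\epsilon$-approximate fixed point, it is shown a loss function that proves this. Let $D(\epsilon)$ be the number of proposals it needs, and let $N(\epsilon)$ be the number of rounds a learner needs to reach average $\Phi$-regret $\epsilon$. We prove that

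$$D(\epsilon)\le N(\epsilon),\qquad N(\epsilon+\eta)\le\lceil 1+2/\eta\rceil^{D(\epsilon)}.$$

Neither the size of $\Phi$ nor the dimension of the action set appears.

Thus $D$ plays the part for $\Phi$-regret that the dimension of Littlestone (1988) plays for classification. There, a mistake bound converts to a regret bound at polynomial cost (Ben-David et al., 2009). Here we show that the cost can be exponential. We also show that the gap closes when the search is posed for several agents at once.

Most fixed-point methods evaluate a map rather than collect counterexamples, so we give a second reduction for them. A solver with $h$ adaptive steps becomes a learner that needs $\mathrm{poly}^h$ rounds. With one step that reads the entire transformation, this is the algorithm of Gordon et al. with a regularized leader. With a solver that averages iterates, it gives a swap-regret bound of the kind proved by Dagan et al. and by Peng and Rubinstein, whose idea of nested time scales we borrow. Other solvers give new guarantees (Sec. 3).

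## 2. The General Algorithm

Fix an action set $A$, a convex set $L$ of loss functions $l:A\to[0,1]$, and a set $\Phi$ of **transformations** $\phi:A\to A$. All three are nonempty, and we assume nothing else. In round $t$, a **learning algorithm** picks $a_t\in A$ as a function of $l_1,\dots,l_{t-1}$, and then observes $l_t\in L$.

Our algorithms are deterministic. To cover an agent that randomizes over a set $X$, take $A$ to be the finitely supported distributions on $X$, extend losses by expectation, and apply transformations to the sampled action.

The **gain** of $\phi$ is

$$g(a,l,\phi)=l(a)-l(\phi(a))\in[-1,1],$$

and the **$\Phi$-regret** after $T$ rounds is $\sup_{\phi\in\Phi}\sum_{t\le T}g(a_t,l_t,\phi)$. Let $N(\epsilon)$ be the least $T\ge1$ for which some algorithm guarantees $\Phi$-regret at most $\epsilon T$. Throughout, $\epsilon,\eta\in(0,1]$.

We call $\Phi$ **learnable** if some algorithm guarantees $\Phi$-regret $o(T)$. This holds exactly when $N(\epsilon)$ is finite for every $\epsilon$: regret is subadditive, so we can concatenate runs while lowering $\epsilon$ slowly.

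A **mixture** $\psi$ is a finitely supported distribution on $\Phi$. We extend the gain, and any other function of $\phi$, to mixtures by expectation. An action $a$ is an **$\epsilon$-fixed point** of $\psi$ if $g(a,l,\psi)\le\epsilon$ for all $l\in L$. A loss that violates this inequality is a **counterexample**.

### 2.1. General Φ

**Definition 1** *A searcher proposes actions one at a time, trying to find an $\epsilon$-fixed point of an unknown mixture. After each failure it receives an arbitrary counterexample. The **fixed-point dimension** $D(\epsilon)$ is the least $m$ such that some searcher always succeeds within $m$ proposals, or $\infty$ if there is none.*

**Theorem 2** *For every $A$, $L$, and $\Phi$,*

$$D(\epsilon)\le N(\epsilon)\qquad\text{and}\qquad N(\epsilon+\eta)\le\lceil 1+2/\eta\rceil^{D(\epsilon)}.$$

*In particular, $\Phi$ is learnable if and only if $D(\epsilon)$ is finite for every $\epsilon>0$.*

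The idea is that a searcher already has low regret, provided it may weight its rounds in hindsight. (Weights of this kind also drive the equilibrium algorithm of Papadimitriou and Roughgarden, 2008.) A learner can give an action more weight only by repeating it, and it must do so before the weights are known. The algorithm in Fig. 1 therefore repeats early proposals far more often than late ones, and reuses them in many searches.

> Given a searcher that needs $m$ proposals and an integer $B\ge2$, start with an empty stack. Repeat:
>
> 1. While the stack has $j-1<m$ records, let $a_j$ be the searcher's proposal after the losses $l_1,\dots,l_{j-1}$ on the stack. Play $a_j$ for $B^{m-j}$ rounds, and let $l_j$ be the average loss function observed. Push $(a_j,l_j)$ with credit $c_j=B^{m-j}$.
> 2. Find a probability vector $w$ such that $\sum_j w_j\,g(a_j,l_j,\phi)\le\epsilon$ for all $\phi\in\Phi$.
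> 3. Replace $c$ by $c-\theta w$, for the largest $\theta$ that keeps $c\ge0$. Delete the first record with zero credit and all later records.
>
> *Figure 1. Learning from a searcher.*

PROOF: Suppose an algorithm has regret at most $\epsilon T$ in $T$ rounds. Use it as a searcher, feeding it the counterexamples as losses. If all $T$ proposals failed, the hidden mixture would gain more than $\epsilon T$ in total, and so would some $\phi$ in its support. Hence $D(\epsilon)\le N(\epsilon)$. This direction is Hazan and Kale's argument.

For the other direction, let $m=D(\epsilon)$, and extend an optimal searcher arbitrarily to all sequences of losses. We first check that step 2 is possible. Each $l_j$ lies in $L$, since $L$ is convex. No mixture has $g(a_j,l_j,\psi)>\epsilon$ for all $j\le m$, since the searcher would then fail $m$ times against it. So the convex set

$$\{(g(a_j,l_j,\psi))_{j\le m}:\psi\text{ a mixture}\}\subset\mathbb R^m$$

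misses the open orthant $(\epsilon,\infty)^m$. A separating hyperplane has a nonnegative normal, which we scale to obtain $w$. Step 3 always deletes a record, so every cycle plays at least one round.

Stop after $T$ rounds and fix $\phi$. The rounds that formed a record contribute its initial credit times $g(a_j,l_j,\phi)$ to the total gain. We divide all credit into three parts.

*Credit subtracted in step 3.* Each subtraction removes $\theta$ units, which contribute at most $\epsilon\theta$ by the choice of $w$. The total contribution is at most $\epsilon T$.

*Credit lost by deletion.* When record $j$ is the first with zero credit, the later records hold at most $\sum_{i>j}B^{m-i}\le B^{m-j}/(B-1)$ units. Charge these to the $B^{m-j}$ rounds of record $j$. That record is deleted, so it is charged only once. The total contribution is at most $T/(B-1)$.

*Credit still on the stack.* Together with the rounds of an unfinished record, this is at most $\sum_jB^{m-j}\le B^m/(B-1)$.

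The regret is therefore at most

$$\epsilon T+\frac{T+B^m}{B-1}.$$

Take $B=\lceil1+2/\eta\rceil$ and $T=B^m$. □

### 2.2. Fixed-Point Solvers

A counterexample carries little information, and a solver that can evaluate the hidden transformation may finish much sooner. We now show how to learn with such a solver, although the learner has no transformation to evaluate.

A **reading** is any map $v$ from $\Phi$ to the unit ball of a Euclidean space. An **answer** is a point $z$ in the convex hull of $v(\Phi)$. It is **$\alpha$-accurate** for $\psi$ if $|z-v(\psi)|\le\alpha$. An **$(h,\alpha,\epsilon)$-solver** chooses $h$ readings adaptively, receives an answer to each, and outputs an action. The output must be an $\epsilon$-fixed point of every mixture for which all the answers were $\alpha$-accurate.

The algorithm in Fig. 2 follows a regularized leader, but it regularizes only the quantities that the solver reads. It maintains a function $F$ on mixtures, and we call $\psi$ a **leader** if $F(\psi)\ge\sup F-1$.

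> Let $B=\lceil10h/(\eta\alpha^2)\rceil$ and $W_j=\eta B^{h-j+1}/h$. Set $F=0$ and call RUN(1).
>
> RUN($j$), for $j\le h$:
> 1. Let $v$ be the solver's reading after answers $z_1,\dots,z_{j-1}$. Subtract $W_j|v(\cdot)|^2$ from $F$.
> 2. Repeat $B$ times: choose a leader $\psi$, set $z_j=v(\psi)$, and call RUN($j+1$).
>
> RUN($h+1$): Play the solver's output $a$ for $z_1,\dots,z_h$. Observe $l$, and add $g(a,l,\cdot)$ to $F$.
>
> *Figure 2. Learning from a solver.*

**Theorem 3** *If there is an $(h,\alpha,\epsilon)$-solver, then*

$$N(\epsilon+\eta)\le\left\lceil\frac{10h}{\eta\alpha^2}\right\rceil^h.$$

PROOF: For $0\le j\le h$, a call to RUN($j+1$) plays $n=B^{h-j}$ rounds. For each $i$ with $j<i\le h$, it includes $B^{i-j-1}$ calls to RUN($i$). The penalties it introduces thus have total weight at most $\eta n$. In particular, the whole algorithm plays $T=B^h$ rounds, with total penalty weight $\eta T$.

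We claim that whenever an action is played, each current answer $z_j$ is $\alpha$-accurate for every current leader $\psi'$. Let $F$ be the objective when $z_j=v(\psi)$ was chosen, and let $F'$ be the current objective. We are still inside the call to RUN($j+1$) that followed this choice, so $-2n\le F'-F\le n$. Therefore

$$F(\psi)\ge\sup F-1,\qquad F(\psi')\ge\sup F-1-3n.$$

The function $F$ is the sum of $-W_j|v(\cdot)|^2$ and a concave function. Hence

$$\sup F\ \ge\ F\Big(\frac{\psi+\psi'}2\Big)\ \ge\ \frac{F(\psi)+F(\psi')}2+\frac{W_j}4|v(\psi)-v(\psi')|^2.$$

It follows that $|z_j-v(\psi')|^2\le10n/W_j=10h/(\eta B)\le\alpha^2$, which proves the claim.

So the action played is an $\epsilon$-fixed point of every leader, and each leader gains at most $\epsilon$. Any other mixture trails $\sup F$ by more than 1 and gains at most 1. Thus $\sup F$ rises by at most $\epsilon$ per round. Penalties never raise it, so $\sup F\le\epsilon T$ at the end. The total gain of any mixture exceeds its value of $F$ by at most $\eta T$. □

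Choosing a leader is an offline problem. The Frank–Wolfe method solves it with $O(T)$ calls to an oracle that maximizes a linear combination of past gains and readings over $\Phi$.

Most of our examples are **standard** online convex programs: $A\subset\mathbb R^d$ is convex and compact, with diameter at most 1 in a norm $\|\cdot\|$, and $L$ consists of all convex 1-Lipschitz functions $A\to[0,1]$. Write $\bar\psi(a)$ for the mean of $\phi(a)$ under $\psi$. If $u$ is a subgradient of $l$ at $a$ with dual norm at most 1, then

$$g(a,l,\psi)\le u\cdot(a-\bar\psi(a))\le\|a-\bar\psi(a)\|. \tag{1}$$

A suitable affine loss attains equality. So an $\epsilon$-fixed point has its usual meaning, $\|a-\bar\psi(a)\|\le\epsilon$.

**Corollary 4** *In a standard problem, suppose that an $\epsilon$-fixed point of any $\bar\psi$ can be found from $h$ adaptive batches of $k$ evaluations, each with arbitrary error of norm at most $\beta$. Then*

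$$N(2\epsilon)\le\left\lceil\frac{10hkd}{\epsilon\beta^2}\right\rceil^h.$$

*Conversely, $N(\epsilon)$ such evaluations suffice to find an $(\epsilon+2\beta)$-fixed point, for any $\beta\ge0$.*

PROOF: By John's theorem there is a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$. A batch $x_1,\dots,x_k$ is the reading $v(\phi)=(\phi(x_i)-x_i)_{i\le k}/\sqrt{kd}$ at accuracy $\beta/\sqrt{kd}$. Apply Thm. 3.

For the converse, run the learner. Obtain an estimate $z_t$ of $\bar\psi(a_t)$, and return an affine loss whose slope $u$ has dual norm at most 1 and satisfies $u\cdot(a_t-z_t)=\|a_t-z_t\|$. The mixture gains at least $\|a_t-z_t\|-\beta$, so some round has $\|a_t-z_t\|\le\epsilon+\beta$. Output that $a_t$. □

### 2.3. Tightness

The exponential dependence in Thms. 2 and 3 is needed, even at constant accuracy.

**Proposition 5** *For each $d$ there is a standard problem on $[0,1]^d$, in the maximum norm, with $D(\epsilon)=O(d\log(1/\epsilon))$ for all $\epsilon\le1/2$ and a $(d,\alpha,2\alpha)$-solver for all $\alpha>0$, but with*

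$$N(1/109)>\tfrac12(4/3)^{d-1}.$$

PROOF: A transformation $\phi_x$ has a parameter $x_s\in[0,1]$ for each binary string $s$ of length less than $d$. For an action $a$, let $s(a,j)$ record which of $a_1,\dots,a_{j-1}$ exceed $1/2$. If no coordinate of $a$ equals $1/2$, then $\phi_x$ replaces every $a_j$ by $x_{s(a,j)}$. Otherwise it does this only for the first coordinate equal to $1/2$. The mean map of a mixture has the same form.

*The solver.* For $j=1,\dots,d$, read $x_{s(a,j)}$ and choose $a_j\ne1/2$ within $\alpha$ of the answer.

*The searcher.* Build a string $s$ one bit at a time by proposing $(s,\frac12,0,\dots,0)$. By Eq. 1, a counterexample reveals which side of $1/2$ contains $x_s$, and this is the next bit. After $d$ steps, $s$ names a subcube of side $1/2$. On its interior, $\bar\psi$ is a constant $y$ that lies in the subcube.

Starting from this subcube, repeatedly propose the centroid $a$ of the remaining region and keep the half-space $u\cdot(a-y')\ge0$. By Eq. 1, this keeps all points of the subcube within $\epsilon$ of $y$, a set of volume at least $\epsilon^d$. A cut through the centroid removes at least a $1/e$ fraction of the volume (Grünbaum, 1960), so there are $O(d\log(1/\epsilon))$ cuts.

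*The lower bound.* Draw the $x_s$ independently, equal to 1 with probability $1/3$ and to 0 otherwise. Starting from the empty string, grow a tree of depth $d-1$ in which $s$ has the child $s0$, and also the child $s1$ if $x_s=1$. The adversary visits one node per round: first the subtree at $s0$, then $s$, then the subtree at $s1$ if present. It examines $x_s$ only upon visiting $s$.

Let $\mu$ be the conditional mean of $x$ given the values examined so far, including the current one. The adversary chooses an affine loss whose conditional expected gain for $\phi_x$ is $\|a-\phi_\mu(a)\|_\infty$, where $a$ is the learner's action. When no nodes remain, it plays the zero loss.

Suppose this distance is less than $1/6$ at node $s$. All entries of $\mu$ lie in $\{0,\frac13,1\}$, so no coordinate of $a$ equals $1/2$. At a proper prefix of $s$, the entry of $\mu$ is $1/3$ if $s$ continues with 0, and is 1 if it continues with 1. By induction, $s(a,|s|+1)=s$, and so $|a_{|s|+1}-x_s|<1/6$. Since $a$ was chosen before $x_s$ was examined, this has probability at most $2/3$. Each visit thus gains at least $1/18$ in expectation.

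The number $Z$ of nodes at depth $d-1$ comes from a branching process with offspring mean $4/3$ and variance $2/9$. So $\mathbb EZ=(4/3)^{d-1}$ and $\mathbb EZ^2\le\frac32(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge\mathbb EZ/2)\ge1/6$. For every $T\le\mathbb EZ/2$, the expected regret is therefore at least $T/108$. □

For agents that mix over finitely many actions, a small change to the search problem removes the gap. Let $D_n$ be the fixed-point dimension of $n$ independent copies of the problem. The action set is then $A^n$, the losses are averages $\frac1n\sum_il_i(a_i)$, and each copy has its own transformation.

**Theorem 6** *Let $A$ be the distributions on a finite set $X$, let $\Phi$ consist of maps $X\to X$, and let $L$ be the convex hull of a finite set $L_0$ of losses on $X$. Then $D_n(\epsilon)\le N(\epsilon)$ for every $n$. Conversely, if $1\le T<N(\epsilon)$ and $n\ge128\epsilon^{-2}\ln(4T)$, then $D_n(\epsilon/4)>\epsilon T/2$.*

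PROOF: For the first claim, run a learner on each copy and apply Thm. 2.

For the second, no algorithm guarantees regret $\epsilon T$ in $T$ rounds, even against losses from $L_0$. Otherwise we could feed it independent samples from $L_0$ with means $l_t$ and play its expected action, which would handle all of $L$.

The algorithms for $L_0$ form a product of simplices, and total gain is affine in the algorithm. By the minimax theorem, there is a distribution of $(\phi,l_1,\dots,l_T)$ under which the expected total gain exceeds $\epsilon T$ for every algorithm. Put

$$\gamma_t=\min_{x\in X}\mathbb E[g(x,l_t,\phi)\mid l_1,\dots,l_{t-1}].$$

Then $\sum_t\mathbb E\gamma_t>\epsilon T$, so the set $S=\{t:\mathbb E\gamma_t>\epsilon/2\}$ has more than $\epsilon T/2$ elements.

Draw $n$ independent copies from this distribution, and answer successive proposals with the losses from successive rounds of $S$. Given all losses before round $t$, the proposal is determined. The $n$ gains are then independent, each with mean at least its own copy of $\gamma_t$.

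Apply Hoeffding's inequality with deviation $\epsilon/8$, once to the copies of $\gamma_t$ and once to the gains. The average gain exceeds $\epsilon/4$ except with probability $2e^{-n\epsilon^2/128}\le1/(2T)$. So, with positive probability, all $|S|$ answers are counterexamples. □

## 3. Specific Algorithms

To learn against a given $\Phi$, we now need only a fixed-point method with few adaptive steps. In standard problems the resulting learner plays a single point. Its guarantee therefore holds against an opponent who sees the action, and by Eq. 1 it needs only one subgradient per round.

Our lower bounds use a theorem of Hirsch, Papadimitriou, and Vavasis (1989). There are constants $\Lambda\ge1$ and $\epsilon_0>0$ such that, in the maximum norm, any deterministic algorithm that finds an $\epsilon_0$-fixed point of every $\Lambda$-Lipschitz map $f:[0,1]^k\to[0,1]^k$ makes $2^{\Omega(k)}$ evaluations in the worst case.

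**Swap Regret** We first recover a known bound. Let the agent randomize over the feasible region of a standard problem, and let $\Phi$ contain all maps of that region. Starting anywhere, take $x_{k+1}$ within $\beta$ of $\bar\psi(x_k)$. Output the uniform distribution on $x_1,\dots,x_h$, as in Zhang et al. (2024) and Anagnostides et al. (2026). By Jensen's inequality its gain is at most

$$\frac1h\sum_{k\le h}\big(l(x_k)-l(x_{k+1})\big)+\beta\le\frac1h+\beta.$$

Thm. 3, with the readings of Cor. 4, gives $N(\epsilon)\le(2d/\epsilon)^{O(1/\epsilon)}$.

**Nonexpansive Regret** Let $\Phi$ contain all maps $A\to A$ that are 1-Lipschitz in $\|\cdot\|$. When the unit ball is $A-A$, these include every linear transformation of $A$ into itself. External regret over this set can take exponentially many rounds: on the cube, every map from corners to corners extends to a nonexpansive map.

**Corollary 7** *In every standard problem, the nonexpansive transformations have $N(\epsilon)\le(2d/\epsilon)^{O(1/\epsilon)}$.*

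PROOF: Each $\bar\psi$ is nonexpansive. We use Halpern's iteration with the step sizes of Sabach and Shtern (2017):

$$x_k=\lambda_kx_0+(1-\lambda_k)\bar\psi(x_{k-1}),\qquad\lambda_k=\frac2{k+2}.$$

Since $A$ has diameter at most 1,

$$\|x_{k+1}-x_k\|\le(1-\lambda_{k+1})\|x_k-x_{k-1}\|+\lambda_k-\lambda_{k+1}.$$

Induction gives $\|x_k-x_{k-1}\|\le\lambda_k$, and hence $\|x_h-\bar\psi(x_h)\|\le2\lambda_{h+1}$. Evaluation errors of size $\beta$ move $x_h$ by at most $h\beta$, which adds at most $2h\beta$. Apply Cor. 4 with $h=\Theta(1/\epsilon)$ and $\beta=\Theta(\epsilon^2)$. □

At any fixed accuracy this bound is polynomial in $d$. The Lipschitz constant 1 cannot be raised. On the cube, for $0<\theta\le1$, the map $(1-\theta)a+\theta f(a)$ is $(1+\theta\Lambda)$-Lipschitz, and its $\theta\epsilon_0$-fixed points are $\epsilon_0$-fixed points of $f$. By Cor. 4, every constant above 1 therefore requires $2^{\Omega(d)}$ rounds at some fixed accuracy.

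**Monotone Regret** Let $A=[0,1]^d$ with the norm $\|\cdot\|_1/d$, and let $\Phi$ contain all maps that preserve the coordinatewise order. These may be discontinuous. They include threshold maps, so no algorithm has sublinear external regret over $\Phi$, even for $d=1$.

**Corollary 8** *The monotone transformations have $N(\epsilon)\le(2d/\epsilon)^{O(1/\epsilon)}$.*

PROOF: Each $\bar\psi$ is monotone, and we follow the usual iteration toward a Tarski fixed point. Start at $x_0=0$. Obtain $z_k$ within $\beta$ of $\bar\psi(x_k)$ in every coordinate, and set $x_{k+1}=\max(x_k,z_k-\beta\mathbf 1)$. By induction and monotonicity,

$$x_k\le x_{k+1}\le\bar\psi(x_k)\le x_{k+1}+2\beta\mathbf 1.$$

The norms of the increments sum to at most 1, so some $k<h$ has $\|x_{k+1}-x_k\|\le1/h$. That $x_k$ is a $(1/h+2\beta)$-fixed point. Apply Cor. 4 with $h=\Theta(1/\epsilon)$, $\beta=\Theta(\epsilon)$, and evaluation error $\beta/d$. □

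**Extensive-Form Regret** Consider a player with perfect recall and $d$ sequences $(I,b)$, where $I$ is an information set and $b$ is a choice there. The depth of $I$ is the number of the player's decisions up to and including $I$. Let $H$ be the largest depth. A plan $s$ makes a choice $s_I$ at every information set, and has a sequence weight vector $x(s)\in\{0,1\}^d$. The agent randomizes over plans, and losses have the form $u\cdot x(s)$ with $u\in[0,1/d]^d$.

Call $\phi$ **layered** if $\phi(s)_I$ depends only on $s_I$ and on the choices of $s$ at smaller depths. The dependence is arbitrary, and may involve information sets off the path of play.

Layered transformations include the extensive-form transformations of Gordon et al. (2008) and the behavioral deviations of Morrill et al. (2021). Already for $H=2$ they can compute arbitrary Boolean functions of $\Omega(d)$ choices. Bounds that grow with the dimension of $\Phi$ are therefore exponential in $d$, while the swap-regret bound above is exponential in $1/\epsilon$.

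**Corollary 9** *The layered transformations have $N(\epsilon)\le(2d/\epsilon)^{O(H)}$.*

PROOF: We build a behavior strategy $\pi$ one depth at a time, as Farina et al. (2022) do for trigger deviations. Let $x$ and $y$ be the expected sequence weights of $s$ and $\phi(s)$, where $s\sim\pi$ and $\phi\sim\psi$. Write $p(I)$ for the sequence leading to $I$, with weight 1 for the empty sequence.

Let $M_I(b',b)$ be the probability that $\phi(s)$ plays the sequence $(I,b)$ when $s_I$ is set to $b'$. This is affine in $\psi$ and depends on $\pi$ only at smaller depths. Whether $\phi(s)$ plays $p(I)$ does not depend on $s_I$, so every row of $M_I$ sums to $y_{p(I)}$.

The matrices at one depth have at most $d^2$ entries in all. A single reading at accuracy $\beta/d$ thus gives nonnegative estimates $\hat M_I$ with entrywise error $\beta$. Choose $\pi_I$ to be stationary for the Markov chain with rates $\hat M_I$:

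$$\sum_{b'}\pi_I(b')\hat M_I(b',b)=\pi_I(b)\sum_{b'}\hat M_I(b,b').$$

Since $y_{I,b}=\sum_{b'}\pi_I(b')M_I(b',b)$, we get $|y_{I,b}-\pi_I(b)y_{p(I)}|\le2d\beta$. Also $x_{I,b}=\pi_I(b)x_{p(I)}$. Induction on depth gives $\|x-y\|_\infty\le2dH\beta$, which bounds every gain. Apply Thm. 3 with $h=H\le d$ and $\beta=\epsilon/(4dH)$. □

**Finite-Element Regret** A finite-element transformation sends each corner of a polytope to an arbitrary feasible point, and interpolates on a triangulation. For the cube with its standard triangulation,

$$\phi(a)=\int_0^1\phi(\mathbf 1[a>\tau])\,d\tau,$$

where $\mathbf 1[a>\tau]$ is the corner that marks the coordinates above $\tau$. The deterministic algorithm of Gordon et al. needs $2^d\,\mathrm{poly}(d/\epsilon)$ rounds here. We show that it is optimal up to a polynomial, although randomized swap regret takes only $\mathrm{poly}(d)$ rounds at fixed accuracy.

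**Proposition 10** *For the standard problem on $[0,1]^d$ in the maximum norm, these transformations have $N(\epsilon)=2^{\Omega(d)}$ for some constant $\epsilon>0$.*

PROOF: Fix $\kappa\in(0,1/2)$ with $(4\Lambda+2)\kappa\le\epsilon_0$. Put $\epsilon=\kappa^2$, $n=\lceil1/\epsilon\rceil$, and $k=\lfloor d/n\rfloor-1$. Arrange coordinates into groups $j=0,\dots,k$ of size $n$. Encode $x\in[0,1]^k$ by the affine map

$$E(x)_{j,i}=(1-\kappa)\,i/n+\kappa x_j,\qquad i=1,\dots,n,$$

where $x_0=0$ and unused coordinates are zero.

For a corner $c$, let $\sigma_j$ be the fraction of ones in group $j$. Let $\hat x_j(c)$ be $\frac{1-\kappa}\kappa(\sigma_j-\sigma_0)$, clipped to $[0,1]$. Given a $\Lambda$-Lipschitz $f$, define $\phi(c)=E(f(\hat x(c)))$. Then

$$\phi(a)=E(x),\qquad\text{where }x=\int_0^1f\big(\hat x(\mathbf 1[a>\tau])\big)\,d\tau,$$

and computing $x$ takes at most $d+1$ evaluations of $f$.

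Suppose $\|a-E(x)\|_\infty\le\epsilon$. For $\tau\in[\kappa,1-\kappa]$, the corner $\mathbf 1[a>\tau]$ satisfies

$$\Big|\sigma_j-1+\frac{\tau-\kappa x_j}{1-\kappa}\Big|\le\frac\epsilon{1-\kappa}+\frac1n,$$

so it decodes to a point within $4\kappa$ of $x$. The other values of $\tau$ have measure $2\kappa$. Hence $\|x-f(x)\|_\infty\le4\kappa\Lambda+2\kappa\le\epsilon_0$.

By Cor. 4, then, $(d+1)N(\epsilon)$ evaluations find an $\epsilon_0$-fixed point of $f$. This number must be $2^{\Omega(k)}$. □

## 4. Regret and Equilibria

No-regret learners reach equilibria without seeing one another's losses. A central planner might hope to do so much faster. We show that, with enough players, it cannot.

**Definition 11** *In a **game over $(A,L)$**, each player $i$ chooses $a_i\in A$, and its loss function $l_i(\cdot,a_{\neg i})$ belongs to $L$ for every choice $a_{\neg i}$ of the others. A finitely supported distribution on joint actions is an **$\epsilon$-approximate $\Phi$-equilibrium** if*

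$$\mathbb E\,g\big(a_i,l_i(\cdot,a_{\neg i}),\phi\big)\le\epsilon\qquad\text{for all }i\text{ and all }\phi\in\Phi.$$

The dependence on $a_{\neg i}$ is arbitrary, so these games need not be multilinear. A **planner** is a deterministic algorithm that queries joint actions, receives every player's loss function at each, and outputs a distribution on the joint actions it queried. Let $Q(\epsilon)$ be the least $m$ such that, for every number of players, some planner finds an $\epsilon$-approximate $\Phi$-equilibrium of every game within $m$ queries.

**Theorem 12** *For every $A$, $L$, and $\Phi$,*

$$Q(\epsilon)\le N(\epsilon)\qquad\text{and}\qquad N(2\epsilon)\le(\lceil1/\epsilon\rceil+1)\,Q(\epsilon).$$

PROOF: For the first inequality, simulate a learner for each player and output the empirical distribution of joint play.

For the second, let $m=Q(\epsilon)$ and $M=m\lceil1/\epsilon\rceil$. Consider the finitely many vectors $k$ of positive integers with length at most $m$ and sum in $(M,M+m]$. Each defines a learning problem with one round per entry, which the learner wins if

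$$\sup_\phi\sum_tk_t\,g(a_t,l_t,\phi)\le2\epsilon M.$$

If the learner can win for some $k$, it can repeat its $t$-th action $k_t$ times and average the observed losses. This gives $N(2\epsilon)\le M+m$, as required.

Otherwise, by backward induction, the adversary has a winning strategy for every $k$. Assign $m^2$ players to each $k$, and run the planner, which we may assume never repeats a query. Answer for each player with a separate copy of its adversary.

There is one exception. If $a_{\neg i}$ occurred in an earlier query, repeat player $i$'s earlier loss, call $i$ *spoiled*, and from then on answer for $i$ in any consistent way. All the answers are then consistent with some game. A pair of distinct queries spoils at most one player, so every $k$ keeps an unspoiled player.

Let $w$ be the planner's output, and put $k_t=\lfloor Mw_t\rfloor+1$. For an unspoiled player assigned to this $k$, the equilibrium condition gives

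$$\sum_tk_t\,g(a_t,l_t,\phi)\le\epsilon M+m\le2\epsilon M\qquad\text{for all }\phi.$$

This contradicts the choice of that player's adversary. □

Together with Thm. 2, this shows that three properties of $\Phi$ coincide: it is learnable, its fixed-point dimension is finite at every accuracy, and its equilibria can be approximated with a number of queries independent of the number of players.

## 5. Discussion

We have shown that the ability to search for fixed points, long known to be necessary for no $\Phi$-regret, is also sufficient. The classical assumption that $\Phi$ has a good external-regret minimizer is one route to learning, and a fixed-point method with few adaptive steps is another. The second route reaches transformation sets that are discontinuous or infinite-dimensional.

Our bounds count rounds rather than running time. Both algorithms solve offline problems over $\Phi$, and the cost of doing so depends on how $\Phi$ is described.

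Our two nearly exact characterizations also have limits. Thm. 6 needs only logarithmically many copies at fixed accuracy, but assumes that the agent mixes over finitely many actions. Thm. 12 applies to every $\Phi$, but uses exponentially many players and games that need not be multilinear. We do not know whether Thm. 6 extends to deterministic play against nonlinear transformations.
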